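\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Vf}{V^{\mathrm f}_T}
\newcommand{\Vb}{V^{\mathrm b}_T}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Decision Making With Hard Cost Guarantees and No Resets: Sublinear Policy Regret Is Decidable, but Its Rate Is Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent that operates a robot or a communication link may have to obey a cost rule without exception, and still earn nearly as much as the best of several reference policies. Both goals are known to be attainable when the system is reset after each of many short episodes. We remove the resets and study all finite-state systems driven by an arbitrary input sequence. We prove that sublinear policy regret is attainable if and only if, against every finite Markov source, the agent can pass almost surely from the trajectory of any reference policy to that of any other. This condition is decidable. We then determine which rates occur. A computable number $\alpha$ is the minimax regret exponent of some finite system if and only if $\alpha\in\{0\}\cup[1/2,1]$ under full information, and if and only if $\alpha\in\{0,1/2\}\cup[2/3,1]$ under bandit feedback. The intermediate exponents are caused by the hard constraint alone, with two reference actions and memoryless rewards. Finally, no algorithm can distinguish systems with regret $O(T^{1/2+\eps})$ from systems with regret $\Omega(T^{1-\eps})$. We apply the results to control and compression under sliding-window budgets.
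\end{abstract}

\section{Introduction}

\subsection{Motivation}

Learning agents are often placed in control loops where failures are rationed. A planner may exceed its safety certificate only a few times per mission, and a compressor may drop only a few symbols in any stretch of a stream. Such rules must hold on every run, whatever the environment does. Subject to them, the agent should earn about as much as the best reference policy would have earned along its own trajectory. In other words, it should have small policy regret~\cite{arora}.

Naram, Durisi, Zecchin, and Simeone~\cite{naram} showed that both requirements can be met, with policy regret $O(\sqrt T)$ over $T$ rounds, if the system forgets its past at the end of each short episode. They identify this reset as the key hypothesis, since unrestricted memory can force linear regret. Many systems, however, are never reset. A sliding-window budget or a finite-state predictor has finitely many states, yet it may carry the effect of one action forever. This leaves two questions. For which finite-state systems are hard cost guarantees compatible with sublinear policy regret? And what rates are then possible?

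\subsection{Related Work}

\noindent\emph{Deterministic cost guarantees.} Online conformal methods control long-run error rates on arbitrary sequences~\cite{gibbs,zecchin}. The work~\cite{naram} obtains per-episode budgets together with policy regret by running EXP3~\cite{auer} across episodes. Exact sliding-window constraints on the actions are studied in~\cite{hosseini} for stochastic linear rewards, under a bounded-diameter assumption.

\noindent\emph{Online learning with state.} Regret $O(\sqrt T)$ is known for Markov decision processes with adversarial rewards~\cite{evendar}, and also with adversarial transitions~\cite{abbasi}, under full information and uniform mixing. For episodic problems, see~\cite{schlisselberg}. Reducing a control problem to a problem with switching costs is a standard technique. Xu~\cite{xu} prices each switch by a recovery cost, and shows that this is optimal for control with unconstrained inputs and convex costs. We make no mixing, diameter, or reset assumption, and our recovery cost may grow with $T$.

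\noindent\emph{Classification of regret rates.} Only the exponents $0$, $1/2$, $2/3$, and $1$ occur in finite partial monitoring~\cite{bartok}, with feedback graphs~\cite{alon}, and, by a recent result, with feedback graphs and switching costs~\cite{cesa26}. The bounded-memory problems in~\cite{dekel,composite} follow the same pattern. Lattimore~\cite{lattimore} obtained all exponents in $[1/2,1]$ by allowing infinitely many outcomes, and the exponent $4/7$ in a finite game with a different notion of regret. Our systems have finitely many states, actions, and inputs.

\noindent\emph{Reachability games and probabilistic automata.} Whether a target can be reached with probability arbitrarily close to one is decidable when both players see the state~\cite{alfaro}. It is undecidable when the player seeking the target is blind~\cite{gimbert}. Reachability with probability exactly one is decidable under general signals~\cite{bertrand}. Our problem leads to the first of these questions with a blind \emph{opponent}, for which we know of no earlier decision procedure. Our constructions borrow the hide-or-run game discussed in~\cite{alfaro}, the simulation of coins by simultaneous moves~\cite{free}, and the probabilistic checking of counter machines due to Freivalds~\cite{freivalds} and to Condon and Lipton~\cite{condon}.

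\subsection{Contributions}

\begin{itemize}
\item We give a necessary and sufficient condition for sublinear policy regret in an arbitrary finite system, and we show that it is decidable (Theorem~\ref{thm:learn}).
\item We characterize the systems with bandit regret $O(\sqrt T)$. Resets are not needed: it is necessary and sufficient that every two reference trajectories keep meeting (Theorem~\ref{thm:gaps}).
\item We construct systems with every computable exponent that Theorem~\ref{thm:gaps} does not exclude (Theorem~\ref{thm:all} and Corollary~\ref{cor:spectrum}).
\item We prove that the exponent cannot be computed, even roughly, from a description of the system (Corollary~\ref{cor:undec}).
\end{itemize}

\section{Problem Formulation}

\subsection{Setting}

A \emph{finite system} consists of finite sets $\mathcal S$, $\mathcal A$, and $\mathcal X$ of states, actions, and inputs, an initial state, a transition function $f$, and nonempty sets $\mathcal A(s)\subseteq\mathcal A$ of admissible actions. All of these are known to the learner. In round $t\in[T]=\{1,\dots,T\}$, the learner selects $A_t$, possibly at random. The input $x_t$ is then revealed, and the state becomes
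\begin{equation}
S_{t+1}=f(S_t,A_t,x_t).
\end{equation}
The learner earns $r_t(S_t,A_t)$, where $r_t:\mathcal S\times\mathcal A\to[0,1]$. As in~\cite{naram}, the environment is exogenous: the sequences $x_{1:T}$ and $r_{1:T}$ are arbitrary, but fixed before play. Under \emph{full information}, the function $r_t$ is revealed after round $t$. Under \emph{bandit feedback}, only the reward earned is revealed, together with $x_t$.

\subsection{Design Criteria}

The hard constraint is that, for all input and reward sequences,
\begin{equation}\label{eq:hard}
\Pr\bigl[A_t\in\mathcal A(S_t)\text{ for all }t\in[T]\bigr]=1 .
\end{equation}
Any enforceable cost rule that a finite automaton can monitor takes this form. One includes the monitor in the state, and lets $\mathcal A(s)$ contain the actions after which the rule can still be kept for all inputs~\cite{bloem}.

The comparator class consists of $K\ge2$ policies $\pi_i$, with $\pi_i(s)\in\mathcal A(s)$, and we regard it as part of the system. It may contain all such policies. Alternatively, as in~\cite{naram}, each policy may play one nominal action when that action is admissible, and a zero-cost action $A^\star$ otherwise. Let $s^i_t$ be the state of policy $i$ when it is run from the initial state on the same inputs. The policy regret is
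\begin{equation}
\operatorname{Reg}^{\mathrm{pol}}_T=\max_{i\in[K]}\sum_{t=1}^T\Bigl(r_t\bigl(s^i_t,\pi_i(s^i_t)\bigr)-r_t(S_t,A_t)\Bigr).
\end{equation}
We write $\Vf$ and $\Vb$ for $\inf\sup\E[\operatorname{Reg}^{\mathrm{pol}}_T]$ under full information and bandit feedback, respectively. The infimum is over learners that know $T$ and satisfy~\eqref{eq:hard}, and the supremum is over $(x_{1:T},r_{1:T})$. Thus $0\le\Vf\le\Vb\le T$.

A sequence $V_T$ has \emph{exponent} $\alpha$ if $\ln(1+V_T)/\ln T\to\alpha$. Implicit constants may depend on the system, and a tilde hides logarithmic factors.

\subsection{Examples}\label{sec:examples}

\paragraph*{1) Control Under a Violation Budget}
Each action selects a controller and a safety certificate. The input lists the actions whose certificates fail in the current round, and $A^\star$ never fails. For a budget per episode of length $n$, the state is the history of the current episode. For a budget on every window of $n$ rounds, the state records which of the last $n-1$ rounds were failures.

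\paragraph*{2) Compression Under a Distortion Budget}
In the scheme of~\cite{zecchin,naram}, the input is a source symbol and the action is the threshold of a prediction set. The reward decreases with the codeword length. The state consists of a budget monitor and of a finite-state predictor driven by the reconstructed symbols.

\section{When Cost and Reward Guarantees Are Compatible}

\subsection{Sublinear Regret}

We first quantify how hard it is to join the trajectory of a policy. A \emph{configuration} $q=(s,s',j)$ records that the learner is in state $s$ while policy $j$ is in state $s'$. An action $a\in\mathcal A(s)$ and an input $x$ move it to
\begin{equation}
g(q,a,x)=\bigl(f(s,a,x),\,f(s',\pi_j(s'),x),\,j\bigr).
\end{equation}
All configurations with $s=s'$ are identified with one absorbing configuration $\top$. Let $\mathcal Q$ be the set of configurations, and let $N=|\mathcal Q|\le K|\mathcal S|^2$. The set $\mathcal Q_0$ of \emph{start configurations} contains $(s^i_t,s^j_t,j)$ for all $i$, $j$, $t$, and all inputs.

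A \emph{recovery strategy} selects admissible actions causally, and possibly at random. With $\tau$ denoting the number of rounds until $\top$ is reached, the \emph{recovery cost} is
\begin{equation}
L(T)=\max_{q\in\mathcal Q_0}\ \min_{\text{strategy}}\ \max_{x_{1:T}}\ \E_q[\min\{\tau,T\}].
\end{equation}

A \emph{Markov source} is a finite directed graph with a start vertex, an input label on each edge, and at least one edge leaving each vertex. It emits the labels of a uniform random walk. The source \emph{blocks} $q$ if no recovery strategy from $q$ reaches $\top$ with probability one, even when told the current vertex.

\begin{theorem}\label{thm:learn}
For every finite system, the following are equivalent:
\begin{enumerate}
\item $\Vf=o(T)$;
\item $\Vb=o(T)$;
\item $L(T)=o(T)$;
\item no Markov source blocks a start configuration;
\item no Markov source with at most $2^N+N(2N)^N$ vertices blocks a start configuration.
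\end{enumerate}
It is decidable whether these conditions hold. If they fail, then $\Vf$ and $\Vb$ are $\Theta(T)$. In all cases,
\begin{align}
\Vf&\le2\sqrt{(1+L(T))\,T\ln K},\label{eq:upf}\\
\Vb&=O\bigl((1+L(T))^{1/3}\,T^{2/3}\bigr).\label{eq:upb}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:learn}.
\end{IEEEproof}

The bounds~\eqref{eq:upf} and~\eqref{eq:upb} follow from familiar switching arguments. The main step is to show that, if arbitrary input sequences can obstruct recovery, then so can a Markov source of bounded size.

\subsection{Square-Root Regret}

The \emph{pair graph} of policies $i$ and $j$ has the reachable pairs $(s^i_t,s^j_t)$ as vertices, with one outgoing edge for each input. A vertex $(s,s')$ is a \emph{meeting} if $s=s'$. It is a \emph{disagreement} if $(s,\pi_i(s))\ne(s',\pi_j(s'))$. Below, a cycle means a cycle in any of the pair graphs.

\begin{theorem}\label{thm:gaps}
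Every finite system falls into exactly one of three cases.
\begin{enumerate}
\item No cycle contains a disagreement. Then $\Vb=O(1)$.
\item Some cycle contains a disagreement, and every cycle contains a meeting. Then $\Vf$ and $\Vb$ are $\Theta(\sqrt T)$. If every two policies meet in any $M$ consecutive rounds, then
\begin{equation}\label{eq:meet}
\Vb\le8M\sqrt{\lceil T/M\rceil K\ln K}.
\end{equation}
\item Some cycle contains no meeting. Then $\Vf=\Omega(\sqrt T)$ and $\Vb=\widetilde\Omega(T^{2/3})$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gaps}.
\end{IEEEproof}

A reset makes all policies meet at once. The bound~\eqref{eq:meet} has the same order as that of~\cite{naram}, although different pairs may now meet at different, input-dependent times.

\section{Which Regret Rates Occur}\label{sec:rates}

We now show that Theorem~\ref{thm:gaps} lists the only gaps. The construction has two productive actions, and a constraint that makes the learner go through a gate in order to change from one to the other.

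\subsection{Lotteries and Gates}

A \emph{lottery} is a finite-state machine with rational transition probabilities. It reads a word $w$ over a finite alphabet $\Sigma$, followed by an end symbol $\#$. It then announces \emph{lock} with probability $u(w)$, \emph{release} with probability $v(w)$, or nothing, and restarts. We say that the lottery has \emph{index} $\theta\in(0,1)$ if it satisfies two conditions.
\begin{itemize}
\item[(L1)] $u(w)\le v(w)^\theta$ for every word $w$.
\item[(L2)] For each $\theta'>\theta$ there is a constant $C$ such that, for every $\eps\in(0,1/2)$, some word of length at most $C\ln(1/\eps)$ has $v(w)\le\eps$ and $u(w)\ge\eps^{\theta'}/C$.
\end{itemize}
Let $d$ be a common denominator of the transition probabilities. Each step of the lottery can then be driven by a uniform element of $\mathbb Z_d$.

A \emph{gate} of height $k\ge1$ is a deterministic machine built from a lottery. Its state is a level $j\in\{0,\dots,k\}$, together with a lottery state when $j<k$. It is entered at level $k$. The actions are $\mathsf{jump}$ and $\mathsf{wait}_\omega$ for $\omega\in\mathbb Z_d$. An input consists of a number $\xi\in\mathbb Z_d$ and of a symbol, which is a letter of $\Sigma$, the symbol $\#$, or an \emph{alarm}. The learner leaves the gate by \emph{passing} or by \emph{falling}, according to the following rules.
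\begin{itemize}
\item A learner that jumps falls if the symbol is an alarm, and passes otherwise.
\item A learner that waits during an alarm passes if it is at level $0$. Otherwise, its level drops by one and the lottery restarts.
\item If the learner waits during any other symbol, nothing happens at level $k$. At lower levels, the lottery reads the symbol, using $\omega+\xi$ as its random element. A lock restores level $k$, and a release lets the learner pass.
\end{itemize}
The environment can deter jumps by raising alarms at random times. Alarms wear the gate down, so the environment must also lock it again. Each attempt to do so may release the learner, and $\theta$ sets the price of doing it quickly.

\subsection{The System and Its Regret}

The system consists of a \emph{hub}, which is the initial state, two \emph{lanes}, copies $G_1,\dots,G_m$ of the gate, and an absorbing \emph{trap} $G_0$. Each gate reads its own component of the input.

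Besides the gate actions, there are productive actions $a_1$ and $a_2$. Action $a_i$ is admissible only in the hub and in lane $i$, and it leads to lane $i$. Jumping is admissible only in the gates. Waiting is always admissible, and thus provides a zero-cost action. Waiting in the hub does nothing, while waiting in a lane leads into $G_m$. Passing any gate leads to the hub, and falling from $G_l$ leads into $G_{l-1}$. The two comparators play $a_1$ and $a_2$ forever.

A real number is \emph{lower (upper) semicomputable} if it is the limit of a computable nondecreasing (nonincreasing) sequence of rationals. Every computable number is both.

\begin{theorem}\label{thm:all}
Suppose that the lottery has index $\theta$, and let
\begin{equation}\label{eq:beta}
\kappa=\sum_{i=0}^k(1-\theta)^i,\qquad\beta=\Bigl(\frac{\kappa}{1+\kappa}\Bigr)^m .
\end{equation}
Then the system above satisfies
\begin{equation}
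\Vf=T^{\frac{1+\beta}{2}+o(1)},\qquad\Vb=T^{\frac{2+\beta}{3}+o(1)} .
\end{equation}
The lower bounds hold even for rewards that depend only on the current action. Moreover, every lower semicomputable $\beta\in(0,1)$ is obtained for some lottery and some $k$ and $m$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:all}.
\end{IEEEproof}

As a small example, let the lottery pick a tentative outcome by a fair coin. A tentative lock survives each letter with probability $1/2$, and a tentative release with probability $1/3$. The index is $\theta=\log_32$. For $k=m=1$, the full-information exponent is the irrational number $(5-2\theta)/(6-2\theta)\approx0.789$.

\begin{corollary}\label{cor:spectrum}
A computable number $\alpha$ is the exponent of $\Vf$ for some finite system if and only if $\alpha\in\{0\}\cup[1/2,1]$. It is the exponent of $\Vb$ for some finite system if and only if $\alpha\in\{0,1/2\}\cup[2/3,1]$.
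\end{corollary}
\begin{IEEEproof}
Theorem~\ref{thm:gaps} excludes all other values, and its first two cases provide $0$ and $1/2$. Theorem~\ref{thm:all} provides the interiors of the intervals. With no gates ($m=0$), recovery is impossible, and the exponent is $1$ by Theorem~\ref{thm:learn}. Section~\ref{sec:window} provides the bandit exponent $2/3$.
\end{IEEEproof}

\begin{corollary}\label{cor:undec}
Fix $\eps\in(0,1/4)$. No algorithm, given a finite system for which either $\Vf=O(T^{1/2+\eps})$ or $\Vf=\Omega(T^{1-\eps})$, can always tell which of the two holds. This remains true for systems known to have sublinear regret.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:all}.
\end{IEEEproof}

\section{Applications}

\subsection{Control Under a Sliding-Window Budget}\label{sec:window}

In the first example of Section~\ref{sec:examples}, allow at most $D$ failures in every $n$ consecutive rounds, where $1\le D<n$. All actions are admissible if the last $n-1$ rounds contain fewer than $D$ failures. Otherwise, only $A^\star$ is admissible.

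To join a policy, the learner plays $A^\star$ for $n-1$ rounds and then copies the policy for $n-1$ rounds. Copying is admissible because the learner's recent failures are a subset of those of the policy. Hence $L(T)\le2n-2$, and
\begin{equation}
\Vf\le2\sqrt{2nT\ln K},\qquad\Vb=O(T^{2/3}).
\end{equation}

The bandit exponent is tight. Consider the comparators of~\cite{naram} with two nominal actions. Suppose that only the first action fails in round one, and that both fail in all later rounds. The two failure patterns have period $n$, contain $D$ failures per period, and differ by a shift of one round. Any $n-1$ consecutive entries determine such a pattern, so the policies never meet after round $n$. Theorem~\ref{thm:gaps} gives $\Vb=\widetilde\Theta(T^{2/3})$. Enforcing the budget on all windows, rather than on disjoint episodes, therefore raises the bandit exponent from $1/2$ to $2/3$.

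\subsection{Compression Without Resetting the Predictor}

In the second example, an outage changes the state of the predictor, and hence all later prediction sets. Playing $A^\star$ need not undo this effect. For any given finite-state predictor and budget, Theorem~\ref{thm:learn} decides whether $L(T)=o(T)$. If so, the encoder can meet the distortion budget surely, with sublinear regret in codeword length and no resets. This accounting leaves out the messages that tell the decoder about changes of policy and about the actions taken during recoveries. The expected number of such messages is $o(T)$.

\section{Conclusion}

For finite-state systems driven by arbitrary inputs, one can decide whether hard cost guarantees allow sublinear policy regret. The regret exponent, however, can be any computable number outside explicit gaps, and no algorithm can estimate it. Our decision procedure is an exhaustive search, and we have not determined the complexity of the problem. We also leave open whether every finite system has an exponent, and exactly which noncomputable exponents occur.

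\appendices

\section{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

Let $F_n(q)$ be the minimum over recovery strategies of $\max_{x_{1:n}}\Pr_q[\tau>n]$. By the minimax theorem, there is a law on $\mathcal X^n$ under which every strategy has $\Pr_q[\tau>n]\ge F_n(q)$. We call such a law \emph{optimal}. The sequence $F_n(q)$ decreases to a limit $F(q)$, and we call $q$ \emph{bad} if $F(q)>0$.

If no start configuration is bad, then $L(T)=o(T)$, since $L(T)\le n+T\max_{q\in\mathcal Q_0}F_n(q)$ for every $n$. It therefore suffices to prove the upper bounds, to show that a bad start configuration forces linear regret, and to show that bad configurations are exactly those blocked by a source, which can be taken of the stated size.

\subsection{Upper Bounds}

The learner maintains a target index and follows the target policy when it is on its trajectory. If it is instead on the trajectory of its previous target, it runs an optimal recovery strategy toward the current one, with fresh randomness. A recovery is never interrupted. Each recovery begins in $\mathcal Q_0$ and occupies at most $L=L(T)$ rounds in conditional expectation. There are no more recoveries than changes of target.

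Under full information, let $p_t$ be the exponential-weights distribution over the policies, with learning rate $\eta$. Its regret is at most $(\ln K)/\eta+\eta T/8$ \cite[Thm.~2.2]{plg}. Since $p_{t+1}\ge e^{-\eta}p_t$, targets with laws $p_t$ can be coupled so that they change with probability at most $\eta$ per round, as in~\cite{geulen}. The regret is thus at most $(\ln K)/\eta+\eta T(1+L)$, which gives~\eqref{eq:upf}.

Under bandit feedback, use $B=\lceil T/n\rceil$ blocks of length $n$, and let EXP3 choose one target $I_b$ per block. Draw the recovery randomness of block $b$ before $I_b$. Let $R_b(i)$ be the reward of policy $i$ over those rounds of block $b$ that would not be recovery rounds if $I_b=i$. The learner observes $R_b(I_b)$ and earns at least that much. EXP3 guarantees
\[
\textstyle\E\sum_b\bigl(R_b(i)-R_b(I_b)\bigr)\le n\sqrt{2BK\ln K}
\]
for every $i$, even when $R_b$ depends on earlier choices \cite[Thm.~3.1]{bubeck}.

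The rounds omitted from $R_b(i)$ belong either to an actual recovery begun in an earlier block, or to a single new recovery toward $i$. Each kind totals at most $BL$ rounds in expectation. The regret is therefore at most $n\sqrt{2BK\ln K}+2BL$. Taking $n=\lceil(T(1+L)^2)^{1/3}\rceil$ gives~\eqref{eq:upb}.

\subsection{A Bad Start Configuration Forces Linear Regret}

Let $\delta>0$ be the least value of $F$ on bad configurations. If $q$ is bad, then for every admissible $a$ some $g(q,a,x)$ is bad, since otherwise playing $a$ first would give $F(q)=0$. Hence there are $i$, $j$, $t_0$, and an input sequence along which $q_t=(s^i_t,s^j_t,j)$ is bad for all $t\ge t_0$.

Let $n=\lfloor\delta T/4\rfloor$. On these inputs, give reward $1$ for being in state $s^i_t$ in the rounds $t_0\le t<t_0+n$, and reward $0$ otherwise. Either the expected regret is at least $n/2$, or $\Pr[S_t=s^i_t]\ge1/2$ for one such round $t$.

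In the latter case, change the environment from round $t$ on. Draw the inputs from an optimal law for $F_T(q_t)$, and give reward $1$ only for being in the state of policy $j$. These rewards reveal nothing about future inputs. With probability at least $\delta/2$, the learner earns nothing from round $t$ on. Its expected regret is thus at least
\[
\delta(T-t+1)/2-n\ge\delta T/8-t_0 .
\]
In both cases, the regret is $\Omega(T)$ for some fixed sequences.

\subsection{Bad Configurations and Markov Sources}

A source and the configurations together form a finite Markov decision process. In such a process, the maximal probabilities of reaching $\top$ are computable, and one stationary deterministic strategy attains all of them \cite[Sec.~10.6]{baier}. Hence a blocked configuration is bad, and condition~5 is decidable by enumeration. It remains to block a bad configuration $q_0$ with a small source.

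\emph{Step 1: passing to a stationary limit.} Let $\mathcal N$ be the set of laws of triples $(Y,X,Y')\in[0,1]^{\mathcal Q}\times\mathcal X\times[0,1]^{\mathcal Q}$ such that $Y$ and $Y'$ have the same law, $Y(\top)=0$, and
\begin{equation}\label{eq:sub}
\E\bigl[Y'(g(q,a,X))\mid Y\bigr]\ge Y(q)\quad\text{a.s.}
\end{equation}
for all $q$ and all admissible $a$. Condition~\eqref{eq:sub} can be tested by integrating against continuous nonnegative functions of $Y$, so it is preserved under weak limits. Thus $\mathcal N$ is convex and compact. Define
\[
U=\{q:\E_\nu[Y(q)]>0\text{ for some }\nu\in\mathcal N\}.
\]

Draw $X_{1:n}$ from an optimal law for $F_n(q_0)$. Set $Y_n(q)=\mathbf 1\{q\ne\top\}$ and
\[
Y_t(q)=\min_a\E\bigl[Y_{t+1}(g(q,a,X_{t+1}))\mid X_{1:t}\bigr],
\]
so that $Y_0(q_0)=F_n(q_0)\ge F(q_0)$. Consider the law of $(Y_t,X_{t+1},Y_{t+1})$ for $t$ uniform on $\{0,\dots,n-1\}$. It satisfies~\eqref{eq:sub}, and its first and third marginals differ by at most $1/n$ in total variation. All its limit points as $n\to\infty$ therefore lie in $\mathcal N$. Consequently, there are $n$ and $t$ such that
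\[
\textstyle\E\sum_{q\notin U}Y_t(q)<F(q_0).
\]

Let $q_t$ be the configuration reached after $t$ rounds under any strategy. The recursion gives $\E[Y_t(q_t)]\ge F(q_0)$, so $q_t\in U$ with positive probability. This implies $q_0\in\operatorname{Pre}^t(U)$, where
\[
\operatorname{Pre}(W)=\{q:\forall a\ \exists x,\ g(q,a,x)\in W\}.
\]
Since $\mathcal Q$ has $2^N$ subsets, we may take $t<2^N$.

Suppose that each $q\in U$ is blocked by a source with at most $(2N)^N$ vertices. If $t=0$, we are done. Otherwise, emit $t$ uniform inputs, and move on the last of them to a uniformly chosen one of these sources. With positive probability, $q_t\in U$ and the chosen source blocks $q_t$. The resulting source blocks $q_0$ and has the required size.

\emph{Step 2: building the source.} Fix $q^*\in U$, and choose an extreme point $\nu$ of $\mathcal N$ that maximizes $\E_\nu[Y(q^*)]$. From now on, $(X_t,Y_t)$ denotes the stationary Markov chain in which $(X_{t+1},Y_{t+1})$ is drawn from the conditional law of $(X,Y')$ given $Y=Y_t$.

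The chain $(Y_t)$ is ergodic. Otherwise, conditioning $\nu$ on a nontrivial invariant set and on its complement would split it into two distinct members of $\mathcal N$. Hence the chain almost surely visits any given set of positive probability infinitely often. In particular, almost surely, every point in the support of $Y$ is a limit point of $(Y_t)$.

Let $\Lambda$ be the set of numbers that appear as a coordinate of \emph{every} point in this support. Then $0\in\Lambda$ and $|\Lambda|\le N$. The points of $\Lambda$ and the components of $[0,1]\setminus\Lambda$ form at most $2N$ ordered \emph{cells}. The \emph{type} of $y$ is the map $\ell$ that sends each $q$ to the cell containing $y(q)$.

The vertices of our source are the types of positive probability. There is an edge from $\ell$ to $\ell'$ with label $x$ whenever $(\ell,x,\ell')$ has positive probability under $\nu$. Some vertex has $\ell(q^*)\ne\{0\}$, and we take it as the start vertex.

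\emph{Step 3: the source blocks $q^*$.} Suppose that it does not. Let $\mathcal W$ be the set of pairs $(\ell,q)$ from which $\top$ can be reached almost surely. Let $\sigma$ be a stationary deterministic strategy that does so from all of $\mathcal W$; it never leaves $\mathcal W$. Let $\Gamma$ be the highest cell $\ell(q)$ over $(\ell,q)\in\mathcal W$. By assumption, $\Gamma\ne\{0\}$.

Take any $(\ell,q)\in\mathcal W$ with $\ell(q)=\Gamma$. Run $\sigma$ from $q$ against the chain, conditioned on $Y_0$ having type $\ell$. The types and inputs almost surely follow edges of the source, so the play stays in $\mathcal W$. By~\eqref{eq:sub}, $Z_t=Y_t(q_t)$ is a bounded submartingale. It starts in $\Gamma$ and never enters a higher cell.

Suppose first that $\Gamma$ is a point. Then $Z_1=Z_0$ almost surely. Every edge leaving $\ell$ has positive probability, so all successors of $(\ell,q)$ under $\sigma$ again have cell $\Gamma$. This holds for every such pair $(\ell,q)$. Therefore $\sigma$ never reaches $\top$, whose cell is $\{0\}$, which is a contradiction.

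Suppose next that $\Gamma$ is an interval, with lower endpoint $\lambda\in\Lambda$. The limit $Z_\infty$ exists almost surely. It is a coordinate of every limit point of $(Y_t)$, so $Z_\infty\in\Lambda$. For small $\zeta>0$, with positive probability, every coordinate of $Y$ either lies in $\Lambda$ or is farther than $\zeta$ from $\Lambda$. This event occurs infinitely often, and at all sufficiently late occurrences we have $Z_t=Z_\infty$. Since $Z_t$ never lies above $\Gamma$, it follows that $Z_\infty\le\lambda<Z_0$. This contradicts $\E[Z_\infty]\ge\E[Z_0]$, and completes the proof.

\section{Proof of Theorem~\ref{thm:gaps}}\label{app:gaps}

In case~1, any two policies disagree in at most $|\mathcal S|^2$ rounds, so following $\pi_1$ gives bounded regret. In the other cases, repeating a cycle makes two policies disagree in $\Omega(T)$ rounds. Let all rewards be independent fair bits. Every learner earns $T/2$ on average, while the better of the two policies earns $T/2+\Omega(\sqrt T)$. Hence $\Vf=\Omega(\sqrt T)$.

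\subsection{The Upper Bound in Case 2}

In this case, every two policies meet in any $|\mathcal S|^2$ consecutive rounds, so it suffices to prove~\eqref{eq:meet}. Use losses $1-r_t$, and pad the horizon with zero-loss rounds to obtain $B=\lceil T/M\rceil$ blocks of length $M$.

Let $\Phi_i(t)$ be the total loss of policy $i$ before round $t$. Let $t_b(i,j)=t_b(j,i)$ be the first round of block $b$ in which policies $i$ and $j$ share a state. Then $t_1\equiv1$, and we set $t_{B+1}\equiv BM+1$.

The learner draws an index $I_b\sim p_b$ at the start of block $b$. It follows policy $I_b$ from round $t_b(I_b,I_{b-1})$ until just before round $t_{b+1}(I_b,I_{b+1})$. Define
\[
\ell_b(i)=\frac{\Phi_i(t_{b+1}(i,I_{b+1}))-\Phi_i(t_b(i,I_{b-1}))}{2M}\in[0,1].
\]
The learner observes $\ell_b(I_b)$, and its total loss is exactly $2M\sum_b\ell_b(I_b)$. It uses the delayed EXP3 rule
\[
\hat\ell_b(i)=\frac{\ell_b(i)\mathbf 1\{I_b=i\}}{p_b(i)},\qquad
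p_b(i)\propto e^{-\eta\sum_{c\le b-3}\hat\ell_c(i)} .
\]
Both $p_b$ and $p_{b+1}$ are functions of $I_{1:b-1}$, so $I_b$ and $I_{b+1}$ are independent given $I_{1:b-1}$. Hence $\E[\hat\ell_b(i)]=\E[\ell_b(i)]$ and $\E\|\hat\ell_b\|_1\le K$.

The be-the-leader inequality for exponential weights gives
\[
\textstyle\sum_b\langle p_{b+3},\hat\ell_b\rangle\le\sum_b\hat\ell_b(i)+(\ln K)/\eta .
\]
The normalizing constants decrease with $b$, so
\[
\textstyle p_b(i)-p_{b+3}(i)\le\eta\,p_b(i)\sum_{c=b-2}^b\hat\ell_c(i).
\]
Since $\langle p_b,\hat\ell_b\rangle=\ell_b(I_b)\le1$, we get $\E\langle p_b-p_{b+3},\hat\ell_b\rangle\le3\eta K$. Therefore
\begin{equation}\label{eq:exp}
\textstyle\E\sum_b\bigl(\ell_b(I_b)-\ell_b(i)\bigr)\le(\ln K)/\eta+3\eta KB .
\end{equation}

Finally, $2M\sum_b\ell_b(i)$ exceeds the true loss of policy $i$ by
\[
\textstyle\sum_{b=2}^B\bigl[\Phi_i(t_b(i,I_b))-\Phi_i(t_b(i,I_{b-1}))\bigr].
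\]
Each bracket evaluates one fixed function, with range of length at most $M$, at $I_b$ and at $I_{b-1}$. The total variation distance between $p_b$ and $p_{b-1}$ is at most $\eta\|\hat\ell_{b-3}\|_1$. Each bracket thus has mean at most $M\eta K$. Together with~\eqref{eq:exp}, this bounds the regret by $2M((\ln K)/\eta+4\eta KB)$. Optimizing $\eta$ gives~\eqref{eq:meet}.

\subsection{Lower Bounds From Switching Costs}

Consider two arms with rewards $y_t(i)\in[0,1]$ over $H$ rounds, and a cost $\lambda$ per switch. Assume that $1\le\lambda\le H^{1-\delta}$ for a fixed $\delta>0$. With bandit feedback, every randomized player has regret $\widetilde\Omega(\lambda^{1/3}H^{2/3})$, switching costs included, on some fixed sequence \cite[Sec.~5.2]{dekel}.

With full information, the corresponding bound is $\Omega(\sqrt{\lambda H})$. To see this, let a fair coin decide, in each block of $\lfloor\lambda\rfloor$ rounds, which arm pays $1$ and which pays $0$. A switch within a block gains no more than it costs, so the player nets at most $H/2$ on average. The better arm earns $H/2+\Omega(\sqrt{\lambda H})$.

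\begin{lemma}\label{lem:switch}
For each round $t\ge t_0$, fix two disjoint sets of state--action pairs, called tracks. Fix an input law under which two of the policies stay on tracks $1$ and $2$, respectively. Call a round $t\in[t_0,T]$ idle if the learner is on neither track. Count a change whenever two successive non-idle rounds in the window $[t_0,t_0+H)\subseteq[1,T+1)$ use different tracks. If every admissible strategy satisfies
\[
\E[\text{number of idle rounds}]\ge\lambda\,\E[\text{number of changes}],
\]
then $\Vf=\Omega(\sqrt{\lambda H})$ and $\Vb=\widetilde\Omega(\lambda^{1/3}H^{2/3})$.
\end{lemma}
\begin{IEEEproof}
From round $t_0$ on, give reward $(1+y_t(i))/2$ on track $i$, with $y_t=0$ after the window. All other rewards are zero. A two-armed player can simulate the inputs and the learner, under either feedback model. It plays the arm $I_t$ of the latest non-idle round up to and including $t$, or arm $1$ if there is none.

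In round $t\ge t_0$, the learner earns at most $(1+y_t(I_t)-\mathbf 1\{t\text{ idle}\})/2$. The player makes at most one more switch than there are changes. Its expected regret, switching costs included, is therefore at most $2\E[\operatorname{Reg}^{\mathrm{pol}}_T]+\lambda$. The claim follows from the two bounds above, since $\lambda$ is of lower order.
\end{IEEEproof}

In case~3, fix inputs on which two policies never meet from some round $t_0$ on. Let the tracks be their state--action pairs. A round on one track leads to the next state of that policy, so every change requires an idle round. Lemma~\ref{lem:switch} with $\lambda=1$ and $H=T-t_0+1$ completes the proof.

\section{Proof of Theorem~\ref{thm:all} and Corollary~\ref{cor:undec}}\label{app:all}

Let $\kappa_0=1$ and $\kappa_{j+1}=1+(1-\theta)\kappa_j$. This sequence increases, and $\kappa_k=\kappa$.

\subsection{Analysis of One Gate}

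\begin{lemma}\label{lem:up}
For each $\eps\in(0,1)$, there is a strategy that, on every input sequence, leaves the gate within $\eps^{-\kappa}$ rounds on average and falls with probability at most $(k+1)^2\eps$.
\end{lemma}
\begin{IEEEproof}
At level $j$, jump with probability $p_j=\eps^{\kappa_j}$, and otherwise wait with a uniform $\omega$. The lottery then has its intended law. The time bound follows from $p_j\ge\eps^\kappa$.

We first bound the expected number $R_i$ of locks from level $i<k$. Consider the occurrences, in the input, of words $w$ over $\Sigma$ that follow an alarm or a $\#$ and are followed by $\#$. Let $P_w$ be the probability of being at level $i$ at the start of such an occurrence. Given this event, a lock at the end of $w\#$ has probability at most $u(w)$. Leaving the gate during $w\#$ has probability at least $e_w=\max\{p_i,v(w)\}$.

The learner leaves only once, so $\sum_wP_we_w\le1$. By (L1), $u(w)\le e_w^\theta\le p_i^{\theta-1}e_w$. Hence
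\[
R_i\le p_i^{\theta-1}=\eps^{1-\kappa_{i+1}} .
\]

Between two alarms met at level $j$, there must be a lock from a lower level. The expected number of alarms met at level $j$ is thus at most $1+\sum_{i<j}R_i\le(j+1)\eps^{1-\kappa_j}$. Each of them causes a fall with probability $\eps^{\kappa_j}$. Summing over $j$ proves the claim.
\end{IEEEproof}

\begin{lemma}\label{lem:low}
Fix $\kappa^-\in(0,\kappa)$. For all small $\eps>0$, there is an input law with the following properties. Each round has an alarm with probability $\eps$, independently of the past. Moreover, given any history at which a learner enters the gate, the probability that it passes by waiting within $n=\lceil\eps^{-\kappa^-}\rceil$ rounds is at most $1/2$.
\end{lemma}
\begin{IEEEproof}
Choose $\theta'\in(\theta,1)$ such that the corresponding sequence $\kappa'_j$ has $\kappa':=\kappa'_k>\kappa^-$. We write $\lesssim$ for inequality up to constants and powers of $\ln(1/\eps)$. For $j<k$, (L2) provides a word $w_j$ with
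\[
|w_j|\lesssim1,\quad v(w_j)\le\eps^{\kappa'_j},\quad u(w_j)\ge\eps^{\theta'\kappa'_j}/C .
\]
Let \emph{script} $j$ consist of $\lceil C\kappa'\eps^{-\theta'\kappa'_j}\ln(1/\eps)\rceil$ copies of $w_j\#$. Let script $k$ repeat one letter forever.

The numbers $\xi$ are independent and uniform, so the lottery has its intended law whatever the learner does. In each round without an alarm, the input is the next symbol of the current script, which is initially script $k$. An alarm during script $j\ge1$ starts script $j-1$. Completing a script, or an alarm during script $0$, starts script $k$. We call an excursion away from script $k$ a \emph{cascade}.

It suffices to consider a learner that never jumps. Say that a cascade \emph{fails} if it contains a release, if it contains an alarm during script $0$, or if it completes a script with the learner below level $k$. Until a failure occurs, the learner's level is at least the number of the current script, so the learner does not pass. Also, whenever its level is below $k$, its lottery was restarted by the alarm that began the current script. It therefore reads whole copies of $w_j\#$.

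Given that script $j<k$ begins, we have three bounds.
\begin{itemize}
\item An alarm interrupts it with probability $\lesssim\eps^{1-\theta'\kappa'_j}=\eps^{\kappa'_{j+1}-\kappa'_j}$.
\item It causes a release with probability $\lesssim\eps^{(1-\theta')\kappa'_j}=\eps^{\kappa'_{j+1}-1}$.
\item It is completed with neither a lock nor a release with probability at most $\eps^{\kappa'}$.
\end{itemize}
By the first bound, a new cascade reaches script $j$ with probability $\lesssim\eps^{\kappa'-\kappa'_{j+1}}$, and it has an alarm during script $0$ with probability $\lesssim\eps^{\kappa'-1}$. By the other two bounds, its total failure probability is $\lesssim\eps^{\kappa'-1}$.

The same bounds show that a cascade already in progress at entry fails with probability $\lesssim\eps^{1-\theta'}$. On average, at most $\eps n$ new cascades begin within $n$ rounds. The probability of any failure is thus $\lesssim\eps^{1-\theta'}+n\eps^{\kappa'}$, which tends to zero with $\eps$.
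\end{IEEEproof}

\subsection{The Regret of the System}

\emph{Upper bounds.} Let $\beta_0=\kappa/(1+\kappa)$. We bound, by a number $C_l$, the expected time from entering $G_l$ to reaching the hub, truncated at $T$. We may take $C_0=T$, and by Lemma~\ref{lem:up} we may take
\[
C_l=\eps^{-\kappa}+(k+1)^2\eps\,C_{l-1}.
\]
The choice $\eps=C_{l-1}^{-1/(1+\kappa)}$ gives $C_l=O(C_{l-1}^{\beta_0})$. Hence $L(T)\le C_m+2=O(T^\beta)$, and the upper bounds follow from~\eqref{eq:upf} and~\eqref{eq:upb}.

\emph{Lower bounds.} Fix $\kappa^-\in(0,\kappa)$, and let $\beta^-=\kappa^-/(1+\kappa^-)$ and $H=\lfloor T/2\rfloor$. Set
\[
\lambda_0=H,\qquad\lambda_l=\lambda_{l-1}^{\beta^-}/4,\qquad\eps_l=\lambda_{l-1}^{-1/(1+\kappa^-)} .
\]
Drive the gates independently, using the law of Lemma~\ref{lem:low} with parameter $\eps_l$ for $G_l$. For large $T$, all the $\eps_l$ are small enough. Extend the play arbitrarily beyond round $T$.

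We claim that, given any history at entry into $G_l$, the time $\tau'$ needed to reach the hub satisfies
\begin{equation}\label{eq:delay}
\E[\min\{\tau',H\}]\ge\lambda_l .
\end{equation}
This is clear for the trap. For $l\ge1$, let $n=\lceil\lambda_{l-1}^{\beta^-}\rceil\le H$. By Lemma~\ref{lem:low}, either the learner spends $n$ rounds in $G_l$ with probability at least $1/4$, or it jumps with probability at least $1/4$. In the first case, \eqref{eq:delay} is immediate. In the second case, it enters $G_{l-1}$ with probability at least $\eps_l/4$. By induction, the expectation is then at least $\eps_l\lambda_{l-1}/4=\lambda_l$.

Now let track $i$ consist of all pairs with action $a_i$, and take the first $H$ rounds as the window. Every change is preceded by its own entry into $G_m$ within the window. By~\eqref{eq:delay}, each such entry causes, in conditional expectation, at least $\lambda_m$ idle rounds within the horizon, and these sets of rounds are disjoint. Lemma~\ref{lem:switch} thus applies with $\lambda=\lambda_m=\Theta(T^{(\beta^-)^m})$. The rewards in its proof depend only on the action. Letting $\kappa^-\uparrow\kappa$ gives both lower bounds.

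\subsection{Lotteries With a Prescribed Index}

\begin{lemma}\label{lem:lottery}
Every upper semicomputable $\theta\in(0,1)$ is the index of a lottery. The lottery can be computed from a program that approximates $\theta$ from above and from an integer $\gamma>4/\theta$.
\end{lemma}
\begin{IEEEproof}
For a binary string $y$, define
\[
\textstyle p(y)=4/\gamma+(1-4/\gamma)\sum_iy_i2^{-i}.
\]
The set $\mathcal Y=\{y:p(y)(1-2^{-|y|})>\theta\}$ is computably enumerable, and $\inf_{y\in\mathcal Y}p(y)=\theta$. Counter machines simulate Turing machines effectively~\cite{minsky}. We can therefore construct a nondeterministic counter machine, started with zero counters, whose halting runs print exactly the strings in $\mathcal Y$, one bit per print instruction.

\emph{Certificates.} A \emph{certificate} $z$ lists the configurations of a purported halting run and ends with a separator. Each configuration is written as an instruction followed by the counter values in unary. A deterministic finite automaton can check all the requirements on a run except the counter updates. Call $z$ \emph{well formed} if it passes these checks, and let $y$ be the string that it prints. Note that $|y|\le|z|$.

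Each counter update is an equation $n_e=m_e$. Here $n_e$ is the old value, plus one in case of an increment, and $m_e$ is the new value, plus one in case of a decrement. Both sides count letters of $z$. A well-formed certificate is \emph{valid} if all its equations hold.

\emph{The lottery.} The lottery picks a tentative outcome, lock or release, by a fair coin. It reads its word as a sequence of certificates, each of which may cancel the tentative outcome. At $\#$, it announces the outcome unless it has been canceled. Unfinished and ill-formed certificates have no effect.

A well-formed $z$ cancels the outcome if all of the following independent trials succeed. For either outcome, there is one trial of probability $1/2$ per letter of $z$. The remaining trials depend on the outcome.
\begin{itemize}
\item \emph{Release.} For each equation, there is one trial of probability $1/\gamma$ per letter counted on either side.
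\item \emph{Lock.} For each equation, a fair coin selects one side, and there is one trial of probability $1/\gamma^2$ per letter counted on that side. There is also one trial of probability $p(y)$.
\end{itemize}
Finite memory suffices, since at most two equations per counter are open at any time. The last trial succeeds outright with probability $4/\gamma$. Otherwise, it compares the printed bits with fair bits, and succeeds if the first mismatch occurs at a printed $1$.

The cancellation probabilities $h_v$ of a release and $h_u$ of a lock thus satisfy
\begin{align*}
h_v(z)&=2^{-|z|}\prod_e\gamma^{-n_e-m_e},\\
\frac{h_u(z)}{h_v(z)}&=p(y)\prod_e\frac{\gamma^{n_e-m_e}+\gamma^{m_e-n_e}}2 .
\end{align*}

\emph{Proof of (L1).} If $z$ is valid, then $y\in\mathcal Y$, and the ratio equals $p(y)\ge\theta/(1-h_v)$. If $z$ is well formed but not valid, the ratio is at least $(4/\gamma)(\gamma/2)=2\ge\theta/(1-h_v)$. In both cases,
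\[
1-h_u\le1-\frac{\theta h_v}{1-h_v}\le1+\theta\ln(1-h_v)\le(1-h_v)^\theta .
\]
Multiplying over the certificates in $w$ gives $2u(w)\le(2v(w))^\theta$, which implies (L1).

\emph{Proof of (L2).} Fix a valid $z$ with $p=p(y)<\theta'$, and let $h=h_v(z)\in(0,1/2]$. Let $n$ be the least integer with $(1-h)^n\le\eps$, and take $w=z^n$. Then $|w|=O(\ln(1/\eps))$ and $v(w)\le\eps$. Since $1-ph\ge(1-h)^p$, we also have
\[
u(w)=\tfrac12(1-ph)^n\ge\tfrac12(\eps/2)^p\ge\eps^{\theta'}/4 .
\]
This proves (L2).
\end{IEEEproof}

Given a lower semicomputable $\beta\in(0,1)$, choose $m$ with $\beta^{1/m}>1/2$. Then $\kappa=\beta^{1/m}/(1-\beta^{1/m})$ exceeds $1$. Choose $k$ with $k+1>\kappa$. The sum in~\eqref{eq:beta} decreases strictly from $k+1$ to $1$ as $\theta$ goes from $0$ to $1$. It therefore equals $\kappa$ at a unique $\theta\in(0,1)$, and this $\theta$ is upper semicomputable. Lemma~\ref{lem:lottery} completes the proof of Theorem~\ref{thm:all}.

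\subsection{Proof of Corollary~\ref{cor:undec}}

Choose $m$ with $(2/3)^m<\eps$. Then choose $k$ and a rational $\theta_0\in(0,1/2)$ for which~\eqref{eq:beta} gives $\beta>1-\eps$, and fix an integer $\gamma>4/\theta_0$.

Given a Turing machine, let $\theta=\theta_0$ if it halts, and $\theta=1/2$ otherwise. Simulating the machine approximates $\theta$ from above, so Lemma~\ref{lem:lottery} lets us compute the system of Section~\ref{sec:rates}. Its regret is sublinear in both cases. If the machine does not halt, then $\kappa<2$ and $\beta<\eps$, so $\Vf=O(T^{1/2+\eps})$. If it halts, then $\beta>1-\eps$, so $\Vf=\Omega(T^{1-\eps})$. An algorithm that distinguished the two cases would solve the halting problem.

\end{document}
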